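\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\dv}{div}

\title{Convergence of stable neural networks for long-term forecasting\\ from a single training pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hard constraints on the weights can keep an auto-regressive network bounded, but they do not make its forecasts accurate. We show that, for transport equations, a stronger form of stability does, as soon as one example is fitted. Consider any model that is nonexpansive in $L^1$, conserves mass and commutes with translations. If it reproduces one shock-free time step $\Delta t$ of one bump, then it forecasts every entropy solution of bounded variation with error $O(\sqrt{\Delta t})$, through shocks and uniformly over all times. This holds for scalar conservation laws in any dimension, and the rate is optimal in dimension at least two. No locality, flux form or bound on the size of the model is assumed, and the effect of a nonzero training error is explicit. We deduce an equivalence theorem that characterizes the shock-free training sets for which stability implies convergence. With a Lipschitz constant $1+\gamma$ in place of $1$, exponentially many examples are needed. We also prove a single-pair theorem in $L^\infty$ for Hamilton--Jacobi equations, and give an implicit ResNet to which the $L^1$ theory applies.
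\end{abstract}

\section{Introduction and motivation}

An auto-regressive solver for a Partial Differential Equation (PDE) is fitted on short time intervals and then applied to its own output many times. \citet{migus} studied the extreme version of this task, on advection and Burgers' equations: the training data contain only the step from $t=0$ to $t=\Delta t$. They proved that an implicit ResNet with constrained triangular weights has bounded iterates. Its long-range relative errors nevertheless exceeded $100\%$, and they left open how to obtain convergence together with stability.

In numerical analysis, the missing ingredient is consistency. This is the content of the equivalence theorem of \citet{lax}, and of its nonlinear counterparts for monotone schemes \citep{kuznetsov,cm,cl84}. These results require the scheme to approximate the equation on all smooth states. A trained network is only known to do so on its training set. Moreover, the forecast leaves this set: smooth data produce shocks, which the network may never have seen. The question is thus how much consistency a stable model needs.

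A first line of works counts the examples needed to learn an operator. \citet{klm} showed that Lipschitz operators require a number of examples that is exponential in a power of the inverse accuracy. They obtained polynomial bounds for operators that small Fourier neural operators approximate well, and \citet{csw} derived sample complexity bounds for dissipative PDEs. Such upper bounds rely on limiting the size of the model. A second line builds the structure of the equation into the method. \citet{baba} learn the flux of a finite volume scheme, and the preprint \citet{ket} proves convergence of such schemes when an entropy residual vanishes on increasingly rich families of tests. \citet{cao} obtain rates for a network that represents one solution of a known conservation law, and \citet{blessing} approximate convex monotone semigroups by iterating a one-step neural operator. Closest to our setting, \citet{jiao} learn from one solution by restricting the network to a small stencil, and evaluate this approach experimentally.

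We prove that a single training pair provides all the consistency that is needed, provided stability is understood as non-amplification of errors in $L^1$. It is easy to read the wave speeds from one smooth step if the form of the equation is given. Our result is that \emph{every} stable model fitting that step reproduces the dynamics, including the shock speeds and the entropy condition. The model may have any number of parameters and a global receptive field. For an exact fit, the error bound does not grow with time, whereas Kuznetsov's bound for monotone schemes grows like $\sqrt{t}$. We then determine exactly what a stable model learns from an arbitrary shock-free training set, and which training sets force convergence. We are not aware of earlier guarantees of this kind.

The proof adapts the doubling of variables of \citet{kruzhkov} and \citet{kuznetsov}. It also draws on two known ideas: smooth solutions move each level set rigidly, which underlies the scheme of \citet{brenier}, and entropy solutions can be recognized by $L^1$ comparison with smooth functions \citep{portilheiro,ps}. The new step is to take the training input itself as the doubling kernel. The model moves this kernel forward by one step. Since a shock-free step is reversible, the equation, acting on the other variable, moves it back exactly.

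\section{Method}

We work on the torus $\T=\R^d/\mathbb{Z}^d$. We write $|z|$ for the distance from $z$ to $0$, $B_r$ for the ball of radius $r$, and $\tau_zu=u(\cdot-z)$. States are normalized to lie in $X=\{u\in L^1(\T):0\le u\le1\}$. Their regularity is measured by
\[
\omega_u(r)=\sup_{|z|\le r}\norm{\tau_zu-u}_1\le r\,\TV(u),
\]
where $\TV$ is the total variation. For every $u\in X$, $\omega_u(r)\to0$ as $r\to0$. The dynamics is
\begin{equation}\label{eq:cl}
\partial_tu+\dv f(u)=0,\qquad f\in C^1([0,1];\R^d),\quad |f'|\le A,\quad \Lip(f')\le\Lambda,
\end{equation}
with $\Lambda>0$. The flux is unknown to the model and need not be convex. Let $S_t$ be the entropy solution operator, $h=\Delta t$ the time step, and $S=S_h$. Training inputs are taken in
\[
\cL=\{\varphi\in X:\ h\Lambda\Lip(\varphi)<1\}.
\]
They develop no shock during one step, and we call them shock-free.

\subsection{Convergence analysis}

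\begin{definition}[Stable model]\label{def:stable}
A map $F:X\to X$ is stable if, for all $u,v\in X$ and $z\in\T$,
\[
\norm{Fu-Fv}_1\le\norm{u-v}_1,\qquad \int Fu=\int u,\qquad F\tau_zu=\tau_zFu .
\]
\end{definition}

This definition does not involve $f$. It differs from the stability in norm used by \citet{migus}, which bounds one trajectory rather than the distance between two.

\begin{theorem}[Single-pair theorem]\label{thm:one}
Let $0<\delta\le r\le1/2$, and let $\varphi\in\cL$ be equal to $1$ on $B_{r-\delta}$ and to $0$ outside $B_r$. Let $F$ be stable, with training error $\eta=\norm{F\varphi-S\varphi}_1$. Then, for all $u\in X$ and all $n\ge0$,
\begin{equation}\label{eq:main}
\norm{F^nu-S_{nh}u}_1\le2\,\omega_u(r)+\frac{2d\,\delta}{r}+\frac{n\eta}{|B_r|}.
\end{equation}
\end{theorem}

The proof is given in Appendix \ref{app:one}. When $\Lambda h\le1/8$, one can take the bump
\begin{equation}\label{eq:bump}
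\varphi(x)=\min\Big\{1,\frac{(r-|x|)_+}{\delta}\Big\},\qquad\delta=2\Lambda h,\qquad r=\sqrt\delta .
\end{equation}
Any stable model with $F\varphi=S\varphi$ then satisfies
\begin{equation}\label{eq:rate}
\sup_{n\ge0}\norm{F^nu-S_{nh}u}_1\le2\big(\TV(u)+d\big)\sqrt{2\Lambda h}.
\end{equation}

\subsection{Equivalence analysis}

We now consider an arbitrary finite, nonempty training set $D\subset\cL$. Let $\cF(D)$ be the set of stable models with $F\varphi=S\varphi$ for all $\varphi\in D$. The inputs on which all these models are exact are described by a condition on pairs of points.

\begin{theorem}[Exact generalization]\label{thm:exact}
For $u\in\cL$, the following are equivalent.
\begin{enumerate}
\item[(i)] $Fu=Su$ for every $F\in\cF(D)$.
\item[(ii)] Whenever $u(x)>u(y)$, some translate $\psi$ of an element of $D$ satisfies $\psi(x)\ge u(x)$ and $\psi(y)\le u(y)$.
\end{enumerate}
In particular, a stable model that fits the bump \eqref{eq:bump} is exact on every $u\in X$ with $\Lip(u)\le1/\delta$.
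\end{theorem}

What matters in a training set is therefore the largest contrast it shows at each displacement. We summarize it by one number, which depends only on the inputs.

\begin{definition}[Resolution]
The resolution $\varrho(D)$ is the infimum of the $\rho\in(0,1]$ with the following property: for every $z$ with $|z|\ge\rho$, there are $\varphi\in D$ and $x\in\T$ such that $\varphi(x)\ge1-\rho$ and $\varphi(x+z)\le\rho$.
\end{definition}

\begin{theorem}[Equivalence theorem]\label{thm:equiv}
Let $\varrho=\varrho(D)$, and let $M\ge1$ bound the Lipschitz constants of the elements of $D$.
\begin{enumerate}
\item[(a)] If $F$ is stable and $\eta=\max_{\varphi\in D}\norm{F\varphi-S\varphi}_1$, then for all $u\in X$ and $n\ge0$,
\[
\norm{F^nu-S_{nh}u}_1\le2\,\omega_u(\sqrt\varrho)+(2d+4)\sqrt\varrho+C_d\,(M/\varrho)^{2d}\,n\eta ,
\]
where $C_d$ depends only on $d$.
\item[(b)] There are $F\in\cF(D)$ and $i\le d$ such that $u=\mathbf 1_{\{0<x_i<1/2\}}$ satisfies
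\[
\norm{Fu-Su}_1\ge\frac{\varrho^2}{4\sqrt d}-5Ah .
\]
\item[(c)] Let $h_j\to0$, and let $D_j$ be training sets that are shock-free for the steps $h_j$. The following are equivalent:
\begin{itemize}
\item $\varrho(D_j)\to0$;
\item $\max_{nh_j\le1}\norm{F_j^nu-S_{nh_j}u}_1\to0$ for every $u\in X$ and every choice of $F_j\in\cF(D_j)$;
\item $\sup_{n\ge0}\norm{F_j^nu-S_{nh_j}u}_1\to0$ for every $u\in X$ and every choice of $F_j\in\cF(D_j)$.
\end{itemize}
\end{enumerate}
\end{theorem}

The condition $\varrho(D_j)\to0$ plays the role that consistency plays for numerical schemes. One steep example can satisfy it, while examples with uniformly bounded slopes cannot, whatever their number. Theorems \ref{thm:exact} and \ref{thm:equiv} are proved in Appendices \ref{app:exact} and \ref{app:equiv}.

\subsection{Convergence in the maximum norm}

The same mechanism applies in $L^\infty$ to the Hamilton--Jacobi equation $\partial_tu+H(\nabla u)=0$. Let $H\in C^2(\R^d)$, not necessarily convex, have Hessian bounded by $\Lambda$ in operator norm. Let $V_t$ be the viscosity solution operator on $C(\T)$.

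\begin{theorem}[Single-pair theorem in $L^\infty$]\label{thm:hj}
Let $F:C(\T)\to C(\T)$ be nonexpansive in $L^\infty$, and commute with translations and with the addition of constants. Let
\[
\varphi(x)=\frac1{4\pi^2\Lambda h}\sum_{i=1}^d\sin^2(\pi x_i),\qquad\eta=\norm{F\varphi-V_h\varphi}_\infty .
\]
Then, for all Lipschitz $u$ and all $n\ge0$,
\[
\norm{F^nu-V_{nh}u}_\infty\le\frac{\pi^2}4\,\Lambda\Lip(u)^2\,h+n\eta .
\]
\end{theorem}

Here the rate is of first order and the constant does not depend on the dimension. The proof is in Appendix \ref{app:hj}.

\subsection{Implementation}

\paragraph{Implicit neural network architecture}
Definition \ref{def:stable} can be enforced by sign constraints, on the pattern of implicit monotone schemes. Given a finite set $Z\subset\T$ of shifts, of any length, let
\begin{equation}\label{eq:R}
R(w)(x)=\sum_{z\in Z}\Big[g_z\big(w(x-z),w(x)\big)-g_z\big(w(x),w(x+z)\big)\Big].
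\end{equation}
Each $g_z$ has its own weights and is of the form
\begin{equation}\label{eq:g}
g_z(a,b)=\sum_j\Big[\ReLU(\alpha_ja-\beta_jb+c_j)-\ReLU(\beta'_jb-\alpha'_ja+c'_j)\Big],\qquad\alpha_j,\beta_j,\alpha_j',\beta_j'\ge0 .
\end{equation}
An implicit block maps $u$ to the solution $w$ of $w=u+R(w)$. A network is a composition of such blocks. The magnitude of the weights is not constrained.

\begin{theorem}[Stability and trainability]\label{thm:net}
For all weights satisfying \eqref{eq:g}, each block has a unique solution in $X$ and the network is stable. For every $f$ as in \eqref{eq:cl}, every $\varphi\in\cL$ and every $\eta>0$, some network of this form satisfies $\norm{F\varphi-S\varphi}_1\le\eta$.
\end{theorem}

The proof, which uses standard arguments for monotone schemes, is in Appendix \ref{app:net}.

\paragraph{Setting}
The network is trained with the $L^1$ loss on the single pair $(\varphi,S\varphi)$. Whichever weights the optimizer returns, \eqref{eq:main} turns the final loss into an error bound for all initial conditions. If the label is noisy, the $L^1$ norm of the noise is added to $\eta$. Networks on a periodic grid are covered by taking the shifts in the grid. They act separately on each translate of the grid, so $\eta$ is the discrete loss averaged over the offset of the sampling points.

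\section{Applications and sharpness}

\paragraph{Equations}
\textit{Advection equation}. Here $f'$ is constant and $\Lambda$ can be taken arbitrarily small. For any fixed time step, an exact fit of one sufficiently narrow and steep bump makes \eqref{eq:rate} as small as desired.

\textit{Burgers' equation}. For the inviscid equation, solutions decay to their mean. This removes the factor $n$ in \eqref{eq:main}, even when the fit is not exact.

\begin{corollary}[Burgers' equation]\label{cor:burgers}
Let $d=1$, $f(u)=u^2/2$, $\Lambda=1$ and $h\le1/8$. Every stable model with training error $\eta\le h^{5/2}$ on the bump \eqref{eq:bump} satisfies
\[
\sup_{n\ge0}\norm{F^nu-S_{nh}u}_1\le\big(3\TV(u)+6\big)\sqrt h\qquad\text{for all }u\in X .
\]
\end{corollary}

By Theorem \ref{thm:net}, finite implicit ResNets reach this training error.

\paragraph{Lower bounds}
The next result shows that the rate, the dependence on $\eta$ and the notion of stability cannot be improved in general. It is proved, with the corollary, in Appendix \ref{app:sharp}.

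\begin{theorem}[Sharpness]\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(a)] Let $d\ge2$, $f(u)=(u(1-u),0,\dots,0)$, $\Lambda=2$ and $h=1/(8m^2)$ with $m\ge1$ an integer. There are a stable $F$, equal to $S$ on all of $\cL$, and $u\in X$ with $\TV(u)\le3$, such that $\norm{F^nu-S_{nh}u}_1\ge c\sqrt h$ at time $nh=1/8$. The constant $c>0$ is absolute.
\item[(b)] For the advection equation, let $\varphi$ be as in Theorem \ref{thm:one} and $0\le\eta\le\norm{\varphi-\int\varphi}_1$. There are a stable $F$ with training error $\eta$ and $u\in X$ with $\TV(u)=2$ such that, for all $n$,
\[
\norm{F^nu-S_{nh}u}_1\ge\tfrac18\min\{1,n\eta/|B_r|\}.
\]
\item[(c)] Let $Ah\le1/16$ and $0<\gamma\le1$, and let $D\subset X$ be any set of $N\ge1$ inputs. There is a map $F:X\to X$, equal to $S$ on $D$, which conserves mass, commutes with translations, is $(1+\gamma)$-Lipschitz in $L^1$ and satisfies $\norm{F^nv}_p\le\norm v_p$ for all $v$, $n$ and $p\in[1,\infty]$, but for which
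\[
\norm{Fu-Su}_1\ge\frac{\gamma}{32\,(1+\log_2N)^2}
\]
for some $u\in X$ with $\TV(u)=2$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion}
The model in (c) is stable in norm in the sense of \citet{migus}, in every $L^p$ and with constant $1$. For such models, guaranteeing an error $\varepsilon$ after one step takes at least $2^{\sqrt{\gamma/(32\varepsilon)}-1}$ examples. At $\gamma=0$, one example controls all steps. The gap between stability and convergence is thus inherent to stability in norm, and it closes under Definition \ref{def:stable}.

Our results concern scalar first-order equations with no explicit dependence on space. They do not cover systems, or a fixed positive viscosity such as that of the Burgers' dataset of \citet{migus}. We do not claim that the rate \eqref{eq:rate} is optimal for $d=1$, and we do not analyze the optimizer.

\section{Conclusion}

We have shown that, for scalar conservation laws and Hamilton--Jacobi equations, a model that shares the contraction property and the basic invariances of the equation converges once it fits one smooth time step. For conservation laws, we characterized the shock-free training sets with this property and gave an implicit architecture that meets the assumptions for all admissible weights. The analysis suggests constraining the network in the norm in which the equation contracts, and including in the data one example that is as steep as the time step allows.

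\appendix

\section{Details on the convergence analysis}

\subsection{Notations and classical results}\label{app:not}

We write $\wedge$ and $\vee$ for the pointwise minimum and maximum, $\bar u=\int u$, and we identify $k\in[0,1]$ with a constant function. We use the following facts on \eqref{eq:cl} \citep[Chapter 6]{dafermos}.
\begin{enumerate}
\item[(K1)] $(S_t)$ is a semigroup of stable maps. It does not increase $L^p$ norms, and $\norm{S_tu-u}_1\le At\TV(u)$.
\item[(K2)] A Lipschitz function that solves \eqref{eq:cl} almost everywhere is the entropy solution for its initial value.
\item[(K3)] For $w\in\cL$, the function $(t,x)\mapsto S_tw(x)$ is Lipschitz on $[0,h]\times\T$, and $\xi=S_tw(x)$ solves $\xi=w(x-tf'(\xi))$.
\end{enumerate}
By \citet{ct}, a mass-conserving map $X\to X$ is nonexpansive in $L^1$ if and only if it preserves order. A stable map $F$ fixes each constant $k$, because $Fk$ is translation invariant and has mass $k$. It also satisfies $\omega_{Fu}\le\omega_u$. Finally, the identity
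\begin{equation}\label{eq:min}
\int u\wedge v=\tfrac12\big(\bar u+\bar v-\norm{u-v}_1\big)
\end{equation}
shows that every stable map satisfies
\begin{equation}\label{eq:overlap}
\int Fu\wedge Fv\ge\int u\wedge v .
\end{equation}

\begin{lemma}[Explicit exchange]\label{lem:exchange}
Let $R$ be given by \eqref{eq:R}, where each $g_z$ is nondecreasing in its first argument, nonincreasing in its second, and $L_z$-Lipschitz in each. If $\theta>0$ and $2\theta\sum_zL_z\le1$, then $I+\theta R$ is stable.
\end{lemma}
\begin{proof}
The quantity $w(x)+\theta R(w)(x)$ is nondecreasing in each $w(x\pm z)$. By the bound on $\theta$, it is also nondecreasing in $w(x)$. Thus $I+\theta R$ preserves order. It fixes constants, so it maps $X$ to $X$. It commutes with translations, and $\int R(w)=0$. It is therefore nonexpansive.
\end{proof}

\subsection{Shock-free steps}

The set $\cL$ contains the constants and is closed under translations, $\wedge$ and $\vee$.

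\begin{lemma}[Structure of a shock-free step]\label{lem:smooth}
For $v,w\in\cL$,
\[
S(v\wedge w)=Sv\wedge Sw,\qquad S(v\vee w)=Sv\vee Sw,\qquad\norm{Sv-Sw}_1=\norm{v-w}_1 .
\]
Moreover, for every $x\in\T$,
\begin{equation}\label{eq:reverse}
S\big[(Sw)(x-\cdot)\big]=w(x-\cdot).
\end{equation}
\end{lemma}
\begin{proof}
Since $h\Lambda\Lip(w)<1$, the function $\xi\mapsto w(x-hf'(\xi))-\xi$ is strictly decreasing on $[0,1]$. By (K3) it vanishes at $Sw(x)$. Hence
\[
\{Sw>\xi\}=\{w>\xi\}+hf'(\xi)\qquad\text{for all }\xi\in[0,1].
\]
The translation does not depend on $w$, and it preserves intersections, unions and measure. Since $\norm{v-w}_1=\int_0^1|\{v>\xi\}\triangle\{w>\xi\}|\diff\xi$, the first three identities follow.

The function $U(t,y)=(S_{h-t}w)(x-y)$ is Lipschitz. It solves \eqref{eq:cl} almost everywhere, because both $\partial_t$ and $\dv$ change sign. By (K2), $S[U(0)]=U(h)$, which is \eqref{eq:reverse}.
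\end{proof}

For a stable $F$, let $e(w)=\norm{Fw-Sw}_1$. This function is translation invariant, is $2$-Lipschitz in $L^1$, and vanishes on constants. As $Fw$ and $Sw$ have the same mass,
\begin{equation}\label{eq:half}
\int(Sw-Fw)_+=\int(Fw-Sw)_+=\tfrac12e(w).
\end{equation}

\begin{lemma}[Propagation of the training error]\label{lem:lattice}
For $v,w\in\cL$, both $e(v\vee w)$ and $e(v\wedge w)$ are at most $e(v)+e(w)$.
\end{lemma}
\begin{proof}
Since $F$ preserves order, $F(v\vee w)\ge Fv\vee Fw$ and $F(v\wedge w)\le Fv\wedge Fw$. With Lemma \ref{lem:smooth}, this gives
\begin{align*}
\big(S(v\vee w)-F(v\vee w)\big)_+&\le(Sv-Fv)_++(Sw-Fw)_+,\\
\big(F(v\wedge w)-S(v\wedge w)\big)_+&\le(Fv-Sv)_++(Fw-Sw)_+ .
\end{align*}
We integrate and use \eqref{eq:half}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}\label{app:one}

For $u,v\in X$, define
\[
Q(u,v)=\iint u(x)\wedge v(y)\wedge\varphi(x-y)\diff x\diff y .
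\]

\begin{lemma}[Doubling with the training input]\label{lem:doubling}
For all $u,v\in X$, $\;Q(Fu,Sv)\ge Q(u,v)-\eta/2$.
\end{lemma}
\begin{proof}
We first apply $F$ in the variable $x$. Fix $y$ and let $w=v(y)\wedge\tau_y\varphi\in\cL$. By Lemma \ref{lem:smooth}, $Sw=v(y)\wedge\tau_yS\varphi$, and by Lemma \ref{lem:lattice}, $e(w)\le\eta$. From \eqref{eq:overlap} and \eqref{eq:half},
\[
\int u\wedge w\le\int Fu\wedge Fw\le\int Fu\wedge Sw+\frac\eta2 .
\]
Integrating in $y$, we obtain
\begin{equation}\label{eq:mid}
Q(u,v)\le\iint Fu(x)\wedge v(y)\wedge(S\varphi)(x-y)\diff x\diff y+\frac\eta2 .
\end{equation}
We then apply $S$ in the variable $y$. Fix $x$, let $k=Fu(x)$, and let
\[
w'=k\wedge(S\varphi)(x-\cdot)=\big(S(k\wedge\varphi)\big)(x-\cdot).
\]
By \eqref{eq:reverse}, $Sw'=k\wedge\varphi(x-\cdot)$. Inequality \eqref{eq:overlap} for the stable map $S$ reads
\[
\int v(y)\wedge k\wedge(S\varphi)(x-y)\diff y\le\int Sv(y)\wedge k\wedge\varphi(x-y)\diff y .
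\]
Integrating in $x$ bounds the double integral in \eqref{eq:mid} by $Q(Fu,Sv)$.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $u_n=F^nu$, $v_n=S^nu$, $E_n=\norm{u_n-v_n}_1$ and $\omega=\omega_u(r)$. Both $u_n$ and $v_n$ have mass $\bar u$. Lemma \ref{lem:doubling} gives
\[
Q(u_n,v_n)\ge Q(u,u)-n\eta/2 .
\]
We estimate both sides with the change of variable $z=x-y$ and \eqref{eq:min}. As $\varphi=1$ on $B_{r-\delta}$,
\[
Q(u,u)\ge\int_{B_{r-\delta}}\Big(\int u\wedge\tau_zu\Big)\diff z\ge|B_{r-\delta}|\Big(\bar u-\frac\omega2\Big).
\]
As $\varphi=0$ outside $B_r$, and $\norm{u_n-\tau_zv_n}_1\ge E_n-\omega$ for $z\in B_r$,
\[
Q(u_n,v_n)\le\int_{B_r}\Big(\int u_n\wedge\tau_zv_n\Big)\diff z\le|B_r|\Big(\bar u-\frac{E_n-\omega}2\Big).
\]
Let $q=|B_{r-\delta}|/|B_r|=(1-\delta/r)^d$. The three inequalities yield
\[
E_n\le(1+q)\,\omega+2(1-q)\,\bar u+\frac{n\eta}{|B_r|}.
\]
We conclude with $q\le1$, $1-q\le d\delta/r$ and $\bar u\le1$.
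\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

We first describe a layer that the training data cannot detect. For $z\ne0$, $0\le s\le t\le1$ and $0<\theta\le1/2$, set
\begin{equation}\label{eq:P}
J_w(x)=(w(x)-t)_+\wedge(s-w(x+z))_+,\qquad Pw=w+\theta(\tau_zJ_w-J_w).
\end{equation}
The map $P$ is stable, by Lemma \ref{lem:exchange} with $g_z(a,b)=(a-t)_+\wedge(s-b)_+$. Suppose that
\begin{equation}\label{eq:missing}
\text{there are no $\varphi\in D$ and $x\in\T$ with $\varphi(x)>t$ and $\varphi(x+z)<s$.}
\end{equation}
Then $P$ is the identity on $D$, and so $S\circ P\in\cF(D)$.

\begin{proof}[Proof of the theorem]
\emph{(ii) implies (i).} Fix $F\in\cF(D)$. By Lemma \ref{lem:lattice}, the set $\mathcal Z=\{w\in\cL:e(w)=0\}$ is closed under $\wedge$ and $\vee$. It contains the constants and the translates of the elements of $D$. For any two points $x,y$, some element of $\mathcal Z$ agrees with $u$ at both. Indeed, a constant does if $u(x)=u(y)$, and $(\psi\wedge u(x))\vee u(y)$ does if $u(x)>u(y)$. The lattice form of the Stone--Weierstrass theorem states that a continuous function with this two-point property is a uniform limit of elements of the lattice. Hence $e(u)=0$.

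\emph{(i) implies (ii).} Suppose that (ii) fails at $(x_0,y_0)$, and let $z=y_0-x_0$. The compact set $\{(\varphi(x),\varphi(x+z)):\varphi\in D,\ x\in\T\}$ does not meet the closed set $\{(a,b):a\ge u(x_0),\ b\le u(y_0)\}$. Therefore \eqref{eq:missing} holds for some $s,t$ with $u(y_0)<s<t<u(x_0)$. The function $J_u$ is continuous and positive at $x_0$, and $u(x+z)<u(x)$ wherever it is positive. Thus
\[
\int u\,(Pu-u)=\theta\int J_u(x)\big(u(x+z)-u(x)\big)\diff x<0,
\]
and $Pu\ne u$. Since $\Lip(Pu)\le(1+2\theta)\Lip(u)$, we have $Pu\in\cL$ for small $\theta$. Lemma \ref{lem:smooth} then gives $\norm{SPu-Su}_1=\norm{Pu-u}_1>0$, so (i) fails.

\emph{The bump.} Let $\Lip(u)\le1/\delta$, so that $u\in\cL$, and let $u(x)>u(y)$. The translate $\tau_c\varphi$ satisfies (ii) as soon as $|x-c|\le r-\delta u(x)$ and $|y-c|\ge r-\delta u(y)$. If $|x-y|\ge r-\delta u(y)$, take $c=x$. Otherwise, extend the shortest segment from $y$ to $x$ up to the point $c$ at distance $r-\delta u(y)\le1/2$ from $y$. Then $|x-c|=r-\delta u(y)-|x-y|\le r-\delta u(x)$.
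\end{proof}

\subsection{Proof of Theorem \ref{thm:equiv}}\label{app:equiv}

\begin{proof}
The property that defines $\varrho$ holds for every $\rho\in(\varrho,1]$. For $\rho\le1/2$ it implies $1-2\rho\le M\rho$, so $\varrho>0$.

\emph{(a)} The error is at most $1$, so we may assume $\varrho<1/16$. Fix $\rho\in(\varrho,1/16)$, and let $r=\sqrt\rho$ and $\sigma=\rho/M$. We assemble a bump from the training inputs. Below, $C$ depends only on $d$.

Choose a $\sigma$-net $z_1,\dots,z_N$ in $\{|z|\ge\rho\}$, with $N\le C\sigma^{-d}$. For each $j$, some translate $\psi_j$ of an element of $D$ satisfies $\psi_j(0)\ge1-\rho$ and $\psi_j(z_j)\le\rho$. The function $b=\bigwedge_j\psi_j$ then satisfies $b(x)\ge1-2\rho$ for $|x|\le\sigma$, and $b(x)\le2\rho$ for $|x|\ge\rho$. Choose next a $\sigma$-net $y_1,\dots,y_{N'}$ in $B_{r-\rho}$, with $N'\le C(r/\sigma)^d$, and set
\[
\phi=\Big((1-2\rho)\wedge\bigvee_i\tau_{y_i}b\Big)\vee2\rho .
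\]
Then $\phi\in\cL$, $\phi=1-2\rho$ on $B_{r-\rho}$, and $\phi=2\rho$ outside $B_r$. By Lemma \ref{lem:lattice}, $e(\phi)\le NN'\eta$.

Both $F$ and $S$ preserve the set of functions with values in $[2\rho,1-2\rho]$. The change of unknown $w\mapsto(w-2\rho)/(1-4\rho)$ maps this set onto $X$. It turns $F$ into a stable map, and $S$ into the step of a conservation law with $(1-4\rho)\Lambda$ in place of $\Lambda$. The rescaled $\phi$ is thus still shock-free, and Theorem \ref{thm:one} applies with $\delta=\rho$. For $u'=(u\wedge(1-2\rho))\vee2\rho$, it gives
\[
\norm{F^nu'-S^nu'}_1\le2\,\omega_{u'}(r)+2d\sqrt\rho+\frac{nNN'\eta}{|B_r|}.
\]
We have $\omega_{u'}\le\omega_u$ and $NN'/|B_r|\le C_d(M/\rho)^{2d}$. Since $\norm{u-u'}_1\le2\rho$, replacing $u'$ by $u$ on the left costs at most $4\rho\le4\sqrt\rho$. It remains to let $\rho$ decrease to $\varrho$, using the continuity of $\omega_u$.

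\emph{(b)} Let $\rho=\varrho/2\le1/2$. By definition of $\varrho$, there is $z\in[-1/2,1/2]^d$ with $|z|\ge\rho$ for which \eqref{eq:missing} holds with $s=\rho$ and $t=1-\rho$. Take $\theta=1/2$ in \eqref{eq:P} and $F=S\circ P\in\cF(D)$. Choose $i$ with $|z_i|\ge\rho/\sqrt d$, and let $u=\mathbf 1_{\{0<x_i<1/2\}}$.

The function $J_u$ is $\rho$ times the indicator of the slab $\{x:u(x)=1,\ u(x+z)=0\}$. This slab has measure $|z_i|$ and is disjoint from its translate by $z$. Hence $\norm{Pu-u}_1=\rho|z_i|\ge\varrho^2/(4\sqrt d)$. Moreover $\TV(u)=2$ and $\TV(Pu)\le2+2\rho\le3$. By (K1), $\norm{SPu-Su}_1\ge\norm{Pu-u}_1-5Ah$.

\emph{(c)} By (a) with $\eta=0$, the first statement implies the third, which implies the second. If the first fails, there is a subsequence along which $\varrho(D_j)$ is bounded below and the index $i$ of (b) is constant. The second statement then fails at $n=1$.
\end{proof}

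\subsection{Proof of Theorem \ref{thm:hj}}\label{app:hj}

\begin{proof}
Write $V=V_h$. This map preserves order and commutes with translations and with the addition of constants, and $C^1$ solutions are viscosity solutions \citep{cl83}. The map $F$ also preserves order, since it is nonexpansive in $L^\infty$ and commutes with the addition of constants \citep{ct}.

Let $\psi\in\{\varphi,-\varphi\}$. Up to an additive constant, $-\varphi$ is the translate of $\varphi$ by $(1/2,\dots,1/2)$. Thus $\norm{F\psi-V\psi}_\infty=\eta$ in both cases. We have $h\Lambda\norm{D^2\psi}_\infty\le1/2$, so the characteristic maps $x\mapsto x+t\nabla H(\nabla\psi(x))$ are diffeomorphisms for $t\le h$, and $V_t\psi$ is a $C^1$ solution on $[0,h]$. The function $(t,y)\mapsto-(V_{h-t}\psi)(x-y)$ is then a $C^1$ solution as well. Therefore
\begin{equation}\label{eq:hjrev}
V\big[-(V\psi)(x-\cdot)\big]=-\psi(x-\cdot).
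\end{equation}

Suppose that $u(x)-v(y)\le c+\varphi(x-y)$ for all $x,y$. Applying $F$ in the variable $x$ gives $Fu(x)-v(y)\le c+\eta+(V\varphi)(x-y)$. For fixed $x$, this reads $v\ge Fu(x)-c-\eta-(V\varphi)(x-\cdot)$. Applying $V$ and using \eqref{eq:hjrev}, we obtain
\[
Fu(x)-Vv(y)\le c+\eta+\varphi(x-y)\qquad\text{for all }x,y.
\]
The same argument, with $\psi=-\varphi$ and reversed inequalities, shows that $u(x)-v(y)\ge-c-\varphi(x-y)$ for all $x,y$ implies $Fu(x)-Vv(y)\ge-c-\eta-\varphi(x-y)$ for all $x,y$.

Since $\sin^2(\pi s)\ge4s^2$ for $|s|\le1/2$, we have $\varphi(z)\ge|z|^2/(\pi^2\Lambda h)$. Both hypotheses therefore hold for $v=u$, with
\[
c=\max_{s\ge0}\Big(\Lip(u)\,s-\frac{s^2}{\pi^2\Lambda h}\Big)=\frac{\pi^2}4\Lambda\Lip(u)^2h .
\]
We iterate $n$ times and take $x=y$.
\end{proof}

\section{Details on the implementation}\label{app:net}

\begin{proof}[Proof of Theorem \ref{thm:net}]
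\emph{Stability.} The functions \eqref{eq:g} satisfy the assumptions of Lemma \ref{lem:exchange}, so $E=I+\theta R$ is stable for some $\theta>0$. The equation $w=u+R(w)$ is equivalent to
\[
w=\frac{\theta u+Ew}{1+\theta}.
\]
The right-hand side is a strict contraction of the complete metric space $X$. It has a unique fixed point, which we denote by $\Phi u$. The map $\Phi$ conserves mass because $\int R(w)=0$, and it commutes with translations by uniqueness. For any $w\in X$, we have $(1+\theta)w=\theta(w-R(w))+Ew$. We subtract this from $(1+\theta)\Phi u=\theta u+E\Phi u$ and use that $E$ is nonexpansive:
\begin{equation}\label{eq:resolvent}
\norm{\Phi u-w}_1\le\norm{u-w+R(w)}_1 .
\end{equation}
Taking $w=\Phi v$ shows that $\Phi$ is nonexpansive. Thus each block is stable, and so is any composition of blocks.

\emph{Training error.} Fix integers $K,m\ge1$ and a length $\ell\in(0,1/2)$, and let $A'=A+\Lambda$. Let $p_i$ be the piecewise linear interpolant of $a\mapsto f_i(a)+A'a$ at the points $j/m$. We use $K$ identical blocks, with shifts $\ell\mathbf e_1,\dots,\ell\mathbf e_d$ along the coordinate axes and
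\[
g_{\ell\mathbf e_i}(a,b)=\frac h{K\ell}\big(p_i(a)-A'b\big).
\]
Let us check the sign constraints. The jumps $\kappa_j$ of $p_i'$ at the points $j/m$ satisfy $\sum_j|\kappa_j|\le\Lambda$, and the first slope of $p_i$ is at least $\Lambda$. Hence, on $[0,1]$,
\[
p_i(a)=\text{const}+\alpha a+\sum_{\kappa_j>0}\kappa_j\ReLU(a-j/m)-\sum_{\kappa_j<0}|\kappa_j|\ReLU(j/m-a)
\]
with $\alpha\ge0$. Constants cancel in \eqref{eq:R}, and $a=\ReLU(a)$, $b=\ReLU(b)$ on $[0,1]$. The blocks are thus of the form \eqref{eq:g}. Their residual is $R=(h/K)G$, where
\[
G(w)(x)=\sum_{i=1}^d\Big[\frac{p_i(w(x-\ell\mathbf e_i))-p_i(w(x))}\ell+A'\,\frac{w(x+\ell\mathbf e_i)-w(x)}\ell\Big].
\]
Let $U(t)=S_t\varphi$ and $t_k=kh/K$. By (K3), $U$ is Lipschitz. Inequality \eqref{eq:resolvent} with $w=U(t_{k+1})$ gives
\[
\norm{\Phi^{k+1}\varphi-U(t_{k+1})}_1\le\norm{\Phi^k\varphi-U(t_k)}_1+\int_{t_k}^{t_{k+1}}\norm{\dv f(U(t))+G(U(t_{k+1}))}_1\diff t .
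\]
We sum over $k$. Since $t\mapsto G(U(t))$ is uniformly continuous in $L^1$,
\[
\limsup_{K\to\infty}\norm{\Phi^K\varphi-S\varphi}_1\le\int_0^h\norm{\dv f(U(t))+G(U(t))}_1\diff t .
\]
As $m\to\infty$, $p_i(a)$ converges uniformly to $f_i(a)+A'a$. As $\ell\to0$ afterwards, the difference quotients of the Lipschitz functions $f_i(U)$ and $U$ converge boundedly and almost everywhere, and the terms in $A'$ cancel. The right-hand side therefore tends to $0$.
\end{proof}

\section{Details on applications and sharpness}\label{app:sharp}

\subsection{Proof of Corollary \ref{cor:burgers}}

\begin{proof}
Let $E_n=\norm{F^nu-S^nu}_1$ and $N=\lceil h^{-3/2}\rceil\le2h^{-3/2}$. Since $|B_r|=2\sqrt{2h}$, Theorem \ref{thm:one} gives
\[
E_n\le2\sqrt2\,(\TV(u)+1)\sqrt h+\sqrt h\qquad\text{for }n\le N .
\]
Oleinik's inequality $\partial_xS_tu\le1/t$ \citep[Chapter 11]{dafermos} and periodicity imply $\norm{S_tu-\bar u}_1\le1/t$. Both $F$ and $S$ are nonexpansive and fix $\bar u$. For $n\ge N$, we deduce
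\[
E_n\le\norm{F^Nu-\bar u}_1+\norm{S^Nu-\bar u}_1\le E_N+\frac2{Nh}\le E_N+2\sqrt h .
\]
The claim follows from $2\sqrt2\le3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
\emph{(a)} Let $\sigma=h/2$ and $z=\sigma\mathbf e_2$. Let $P=I+\frac12R$, where $R$ has the single shift $z$ and
\[
g_z(a,b)=(a-b-\tfrac12)_+-(b-a-\tfrac12)_+ .
\]
By Lemma \ref{lem:exchange}, $F=S\circ P$ is stable. If $w\in\cL$, then $|w-\tau_zw|\le1/4$, so $Pw=w$ and $Fw=Sw$. On a line parallel to $\mathbf e_2$ where $w$ takes only the values $0$ and $1$,
\[
Pw=\tfrac14\tau_zw+\tfrac12w+\tfrac14\tau_{-z}w .
\]
Take $x_1\in[-1/2,1/2)$ and $u=\mathbf 1_{\{x_1>\zeta_0(x_2)\}}$, with $\zeta_0(s)=\sin(2\pi ms)/(2\pi m)$. Then $|\zeta_0'|\le1$, $|\zeta_0|+\sigma<1/4$ and $\TV(u)\le1+\sqrt2$.

The equation acts separately on each line parallel to $\mathbf e_1$. Its flux is concave, so an upward jump from $a$ to $b$ is an admissible shock, with speed $1-a-b$. In the exact solution, the jump at $\zeta_0$ is therefore stationary. The jump at $x_1=\pm1/2$ opens a rarefaction, which does not depend on $x_2$ and stays in $\{|x_1|\ge3/8\}$ up to time $1/8$.

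We claim that, for $kh\le1/8$, $F^ku$ coincides with the exact solution on $\{|x_1|\ge1/4\}$, and with $\mathbf 1_{\{x_1>\zeta_k(x_2)\}}$ on $\{|x_1|<1/4\}$, where $\zeta_k=\cos^{2k}(\pi m\sigma)\,\zeta_0$. Assume this for $k$, with $(k+1)h\le1/8$. The map $P$ does not change the first region, where the state is independent of $x_2$. In the second, it replaces the jump on each line by a nondecreasing staircase from $0$ to $1$, whose jumps lie in $[\zeta_k-\sigma,\zeta_k+\sigma]$.

As long as this staircase has several shocks, its first one goes from $0$ to some $a$, and its last one from some $b\ge a$ to $1$. Their speeds are $1-a\ge0$ and $-b\le0$, so they approach each other at speed $1-a+b\ge1$. After a time $2\sigma=h$, all shocks have thus merged into one stationary jump. By conservation of mass, it is located at
\[
\tfrac14\zeta_k(\cdot-\sigma)+\tfrac12\zeta_k+\tfrac14\zeta_k(\cdot+\sigma)=\zeta_{k+1},
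\]
which proves the claim.

For $n=m^2$, we have $nh=1/8$ and $\cos^{2n}(\pi m\sigma)\le\exp(-n\pi^2m^2\sigma^2)=\exp(-\pi^2/256)$. Hence
\[
\norm{F^nu-S^nu}_1=\norm{\zeta_0-\zeta_n}_1\ge\frac{1-\exp(-\pi^2/256)}{\pi^2m},
\]
and $1/m=\sqrt{8h}$.

\emph{(b)} Let $\lambda=\eta/\norm{\varphi-\bar\varphi}_1\in[0,1]$ and $Fv=(1-\lambda)Sv+\lambda\bar v$. This map is stable. Since $S$ is a translation, its training error is $\eta$. Moreover $\lambda\ge\eta/(2|B_r|)$, because $\norm{\varphi-\bar\varphi}_1\le2\bar\varphi\le2|B_r|$. For $u=\mathbf 1_{\{0<x_1<1/2\}}$,
\[
\norm{F^nu-S^nu}_1=\tfrac12\big(1-(1-\lambda)^n\big)\ge\tfrac14\min\{1,n\lambda\}\ge\tfrac18\min\{1,n\eta/|B_r|\}.
\]

\emph{(c)} Let $\beta(v)=\gamma\inf\{\norm{v-\tau_y\varphi}_1:\varphi\in D,\ y\in\T\}\in[0,1]$, and define
\[
Fv=(1-\beta(v))\,Sv+\beta(v)\,\bar v .
\]
This map equals $S$ on $D$, conserves mass and commutes with translations. By (K1) and convexity, it does not increase any $L^p$ norm. Since $\beta$ is $\gamma$-Lipschitz,
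\[
\norm{Fv-Fw}_1\le\norm{v-w}_1+|\beta(v)-\beta(w)|\,\norm{Sw-\bar w}_1\le(1+\gamma)\norm{v-w}_1 .
\]
Let $m=1+\lfloor\log_2N\rfloor$, so that $2^m>N$. For $\epsilon\in\{0,1\}^m$, we define a function $u_\epsilon$ of $x_1\in(0,1)$. It equals $1$ on $(0,1/4)$ and $0$ on $(3/4,1)$, and it equals $1-(j-\epsilon_j)/m$ on the $j$th of $m$ equal subintervals of $(1/4,3/4)$. Each $u_\epsilon$ is nonincreasing on $(0,1)$, and $\TV(u_\epsilon)=2$. The level sets of these functions are nested, so for $\epsilon\ne\epsilon'$ and any $y$,
\[
\norm{u_\epsilon-\tau_yu_{\epsilon'}}_1\ge\int_0^1\Big||\{u_\epsilon>\xi\}|-|\{u_{\epsilon'}>\xi\}|\Big|\diff\xi=\norm{u_\epsilon-u_{\epsilon'}}_1\ge\frac1{2m^2}.
\]
For each $\varphi\in D$, at most one $u_\epsilon$ is therefore at distance less than $1/(4m^2)$ from a translate of $\varphi$. As $2^m>N$, some $u=u_\epsilon$ has $\beta(u)\ge\gamma/(4m^2)$. Finally $\norm{u-\bar u}_1\ge1/4$, so (K1) gives $\norm{Su-\bar u}_1\ge1/4-2Ah\ge1/8$. We conclude that
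\[
\norm{Fu-Su}_1=\beta(u)\,\norm{Su-\bar u}_1\ge\frac\gamma{32m^2}. \qedhere
\]
\end{proof}

\end{document}
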